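\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\def\eps{\varepsilon}
\def\F{{\cal F}}
\def\PP{{\cal P}}
\def\E{{\mathrm E}}
\def\dd{{\rm d}_1}
\def\sgn{{\rm sgn}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{que}[thm]{Question}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\algbox}[3]{\begin{center}\fbox{\begin{minipage}{12cm}
{\bf Algorithm #1} - {\sc #2}.\\ #3\end{minipage}}\end{center}}

\title{Density estimation after preprocessing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to select one of $n$ distributions, close in $L_1$ to an unknown
distribution, when the candidates may be preprocessed. Mahalanabis and
\v{S}tefankovi\v{c}~\cite{MS08} attain the optimal constant $3$ with a linear
number of inner products, but they store and scan a list of quadratic length.
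Their Tournament Revelation Problem asks whether polynomial preprocessing can make
the running time linear.

We show that this problem is equivalent to online Boolean matrix-vector
multiplication: either both have truly subquadratic solutions or neither does.
A linear-time solution would multiply an arbitrary preprocessed $n\times n$ matrix
by a vector in time $O(n)$.

We also determine, unconditionally and up to logarithmic factors, the trade-off
between storage, inner products and accuracy for deterministic selection. With $r$
stored bits, $n\le r\le n^2$, the constant $3+\eps$ costs $n^3/r$ inner products as
long as $r$ is below $n/\eps^2$. At that threshold the cost drops to $O(n)$.
\end{abstract}

\section{Introduction}

We are given a class $\F$ of $n$ distributions and an empirical distribution $h$,
formed from possibly dependent samples of an unknown distribution $g$. The task is
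to pick $f\in\F$ close to $g$. The minimum distance estimate~\cite{Y85,DL01}
guarantees
\begin{equation}\label{three}
\|f-g\|_1\le 3\,\dd(g,\F)+2\Delta,
\end{equation}
where $\dd(g,\F)$ is the distance from $g$ to the class and $\Delta$ is the
empirical error. The constant $3$ cannot be lowered~\cite{MS08,BKM19,AACS26}.

Mahalanabis and \v{S}tefankovi\v{c}~\cite{MS08} obtain \eqref{three} from only
$n-1$ comparisons, provided that all pairs in $\F$ have been sorted by distance
beforehand. Two quadratic costs remain: the sorted list must be stored, and it must
be scanned for every new $h$. They observe that exponential preprocessing removes
the scan and ask whether polynomial preprocessing suffices. For their algorithm this
is a question about a game on a weighted graph, the Tournament Revelation Problem.
We have one main result on each of the two costs.

The first result identifies the difficulty of the game. One play computes the
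Boolean product of an arbitrary matrix with an arbitrary vector. Conversely, any
polynomial saving for such products gives a polynomial saving for the game
(Theorem~\ref{tequiv}). So the Tournament Revelation Problem has a negative answer
unless these products can be computed in linear time; the best published bound that
we know is $n^2/2^{\Omega(\sqrt{\log n})}$, amortized~\cite{LW17}. Our reduction
carries that bound over to the game. Changing the algorithm meets a similar
obstacle: every deterministic test-function based algorithm satisfying
\eqref{three} can evaluate CNF formulas of quadratic size (Corollary~\ref{ccnf}).

The second result settles how much must be stored. Let $Q$ be the number of inner
products needed for the constant $3+\eps$ when preprocessing leaves $r$ bits, where
$0\le\eps\le1$ and $n\le r\le n^2$. Theorems~\ref{tcomm}, \ref{tsketch}
and~\ref{tlow} give absolute constants $c,C>0$ such that
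\begin{equation}\label{trade}
\begin{aligned}
c\,\frac{n^3}{r}\le Q&\le C\,\frac{n^3\log n}{r}
 &&\quad\mbox{if }\ \eps^2r\le \frac{cn}{\log n},\\
Q&\le 5n&&\quad\mbox{if }\ \eps^2r\ge Cn\log^2n.
\end{aligned}
\end{equation}
In particular, \eqref{three} with linearly many inner products requires
$\Omega(n^2)$ stored bits, so the list of \cite{MS08} has optimal size up to a
logarithm. The bounds \eqref{trade} use no unproved assumption. We do not prove an
unconditional superlinear time bound for unrestricted polynomial preprocessing;
there our negative answer is conditional, as stated above.

Section~\ref{sdef} fixes the model and Section~\ref{sprev} reviews earlier work.
Section~\ref{sour} contains three estimators. In Section~\ref{somv} we prove the
equivalence with matrix-vector products. Section~\ref{slow} constructs the examples
behind the lower bounds.

\subsection{Definitions and Notations}\label{sdef}

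We follow the notation of \cite{MS08}. Write
$\dd(g,\F)=\min_{f\in\F}\|f-g\|_1$. The \emph{test-function} of $f_i,f_j\in\F$ is
$T_{ij}=\sgn(f_i-f_j)$, so that $(f_i-f_j)\cdot T_{ij}=\|f_i-f_j\|_1$. The empirical
error is $\Delta=\max_{i,j}(g-h)\cdot T_{ij}$. To \emph{compare} $f_i$ and $f_j$ we
compute $(f_i-h)\cdot T_{ij}$ and $(f_j-h)\cdot T_{ji}$, and call the distribution
with the larger value the \emph{loser} (either one in case of a tie). A comparison
takes three inner products and a distance takes two.

A \emph{selection algorithm} is deterministic and has two stages. The preprocessing
stage sees all the numbers $f_i\cdot T_{k\ell}$ and writes a \emph{summary}. The
selection stage receives the summary, asks adaptively for inner products
$f_i\cdot T_{k\ell}$ and $h\cdot T_{k\ell}$, and outputs $f\in\F$. The algorithm is
\emph{$\eps$-accurate} if, for all classes of at most $n$ distributions and all
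$g,h$,
$$\|f-g\|_1\le(3+\eps)\,\dd(g,\F)+(2+\eps)\Delta.$$
Thus \eqref{three} is the case $\eps=0$. Time is measured on a RAM with
$O(\log n)$-bit words, and an inner product counts as one step.

The \emph{revelation game} is played on a complete graph with $n$ vertices and
distinct edge weights. An edge is \emph{live} while both of its endpoints are
present. In each round we must report the heaviest live edge, and an adversary
deletes one of its endpoints. A \emph{play} is the record of all $n-1$ rounds. The
\emph{rank} of an edge is its position in the order of decreasing weight, and
$e\succ e'$ means that $e$ is heavier than $e'$. The Tournament Revelation Problem
asks for time $O(n)$ per play after polynomial-time preprocessing of the graph.

A \emph{product structure of cost $q(n)\ge n$} preprocesses an $n\times n$ Boolean
matrix $M$ in polynomial time. Given any Boolean vector $v$, it then returns
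$Mv=\big(\bigvee_k M_{jk}\wedge v_k\big)_j$ in time $q(n)$.

\subsection{Previous Estimates}\label{sprev}

In the language of the game, the estimator of \cite{MS08} reads as follows.

\algbox{1}{Efficient minimum loss-weight estimate}{Play the revelation game on $\F$
with weights $\|f_i-f_j\|_1$, breaking ties by index. Compare the endpoints of each
reported edge and delete the loser. Output the last distribution.}

We will also need its approximate version, which is stated in \cite{MS08} without
proof.

\begin{thm}[\cite{MS08}]\label{tms}
Suppose that the weight of every reported edge is at least $1/\lambda$ times the
largest live weight. Then the output $f_1$ satisfies
$$\|f_1-g\|_1\le(1+2\lambda)\,\dd(g,\F)+2\lambda\Delta.$$
\end{thm}

\begin{proof}
Let $f_2\in\F$ be closest to $g$. We may assume that $f_2$ was deleted, after losing
to some $f_3$. The two values in this comparison add up to $\|f_2-f_3\|_1$, and
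$f_1$ was present at the time. Hence
$$\|f_1-f_2\|_1\le\lambda\|f_2-f_3\|_1\le2\lambda\,(f_2-h)\cdot T_{23}
\le2\lambda\,(\|f_2-g\|_1+\Delta).$$
The triangle inequality finishes the proof.
\end{proof}

Later fast algorithms with constant $3$ are randomized and allow an additive error
$\alpha$ and a failure probability $\delta$. Improving on Aliakbarpour, Bun and
Smith~\cite{ABS24}, Aamand et al.~\cite{AACS26} obtain time
$\tilde O(n/(\delta\alpha^2))$. They also take up the preprocessing question of
\cite{MS08}, and reach time $\tilde O(n^{2-\Omega(\alpha)}/\alpha^3)$ with high
probability, a saving that vanishes with $\alpha$. Zou~\cite{Z26} obtains time
$O(n\log(n/\delta)/\alpha^2)$, and \cite{AACSSZ26,KST26} obtain the constant $2$
with outputs outside $\F$. These last three papers sample from the candidates and
examine them at individual points. They do not play the game, and our lower bounds
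do not apply to their model.

On the data structure side, Henzinger et al.~\cite{HKNS15} conjectured that online
Boolean products admit no polynomial saving. Larsen and Williams~\cite{LW17} saved
a subpolynomial factor by remembering earlier queries. Building on this,
Chakraborty, Kamma and Larsen~\cite{CKL18} computed a product with
$\tilde O(n^{3/2})$ memory probes, and showed that $\tilde\Omega(n^3/r)$ probes are
needed with $r$ extra bits. Their work is the model for \eqref{trade}. What is new
here is the treatment of ordered weights and of an adversary who acts during the
query, together with a lower bound against algorithms that need only output one
good distribution. Hu and Polak~\cite{HP24} proved that several non-Boolean products
are equivalent to the Boolean one. In their problems the whole query vector is given
at once.

\section{Our estimators}\label{sour}

\subsection{An estimator with a short summary - a committee of plays}

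A single play gives an upper bound on the weight of every edge. For a play $P$ and
an edge $e$, let $u_P(e)$ be the edge reported in the round in which $e$ stops being
live. Then $u_P(e)\succeq e$. We will store a few plays whose bounds no other play
can improve on many edges. Their existence follows from a theorem of Jiang, Munagala
and Wang about elections, of which we need this special case.

\begin{thm}[\cite{JMW20}]\label{tjmw}
Suppose that each of finitely many voters ranks a finite set of candidates. For
every integer $K\ge1$ there is a committee of at most $K$ candidates such that, for
every candidate, at most a $32/K$ fraction of the voters rank it above all members
of the committee.
\end{thm}

Let the voters be the edges and let the candidates be all possible plays. The edge
$e$ prefers plays with lighter $u_P(e)$, with ties broken arbitrarily. The summary
lists the plays of a nonempty committee given by Theorem~\ref{tjmw}, together with
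the ranks of their reported edges. From the summary alone we can find $u(e)$, the
lightest of the edges $u_P(e)$ over the committee. To \emph{measure} an edge is to
compute its weight.

\algbox{2}{Committee estimate}{Run Algorithm 1, with all edges initially unmeasured.
In each round repeat the following until an edge is reported.
\begin{enumerate}
\item If all live edges are measured, report the heaviest one.
\item Otherwise let $e$ be an unmeasured live edge with the heaviest $u(e)$.
Measure $u(e)$.
\item If some measured live edge is at least as heavy as $u(e)$, report the heaviest
measured live edge. Otherwise measure $e$.
\end{enumerate}}

\begin{thm}\label{tcomm}
Algorithm 2 is $0$-accurate. Its summary has $O(Kn\log n)$ bits, and it uses
$O(n+n^2/K)$ inner products.
\end{thm}

\begin{proof}
In step 3 every unmeasured live edge $e'$ satisfies
\begin{equation}\label{below}
e'\preceq u(e')\preceq u(e).
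\end{equation}
So a reported edge is always the heaviest live edge, and Theorem~\ref{tms} applies
with $\lambda=1$.

Let $P$ be the play that takes place. Every repetition measures at most two edges,
and $n-1$ repetitions end with a report. Consider any other repetition. The edge
$u(e)$ is measured and is heavier than every measured live edge, so it is not live.
By \eqref{below} it is then strictly heavier than all live edges. The edge $u_P(e)$
is reported in this round or a later one, so it is live. Therefore
$u_P(e)\prec u(e)$, and $e$ ranks $P$ above the whole committee. Different
repetitions of this kind have different edges $e$. By Theorem~\ref{tjmw} there are
at most $32\binom n2/K$ of them.
\end{proof}

Taking $K=\Theta(r/(n\log n))$ gives the upper bound in the first line of
\eqref{trade}. If $r$ is too small to hold one play, we measure all edges instead.

\begin{rem}\label{rcell}
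We do not claim that the committee can be found in polynomial time, or that the
steps of Algorithm 2 are fast. With $K=\lceil\sqrt n\,\rceil$, however, a play reads
only $O(n^{3/2})$ words of the summary and of the table of ranks. Counting memory
accesses therefore cannot show that the game needs nearly quadratic time.
\end{rem}

\subsection{A variant with approximate distances}

For $\eps>0$ it is enough to know the distances approximately. The following is a
simple form of metric compression; see Indyk and Wagner~\cite{IW17} for sharper
results.

Let $d_{ij}=\|f_i-f_j\|_1$ and $\beta=\eps/20$. Mapping each distribution to the
indicator of the region under its graph shows that $\sqrt{d_{ij}}$ is a Euclidean
metric. By the Johnson--Lindenstrauss lemma~\cite{JL84} there are points $x_i$ in
dimension $O(\eps^{-2}\log n)$ with
$\|x_i-x_j\|_2/\sqrt{d_{ij}}\in[1-\beta,1+\beta]$. The summary holds a minimum
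spanning tree for the weights $d_{ij}$. For each tree edge it also holds the vector
$(x_i-x_j)/\sqrt{d_{ij}}$, rounded with Euclidean error at most $\beta/n$.

\algbox{3}{Sketched estimate}{Measure the tree edges and multiply each stored vector
by $\sqrt{d_{ij}}$. Add these vectors along the tree to get points $\hat x_i$. Run
Algorithm 1 with the weights $\|\hat x_i-\hat x_j\|_2^2$.}

\begin{thm}\label{tsketch}
For $1/n\le\eps\le1$, Algorithm 3 is $\eps$-accurate. Its summary has
$O(\eps^{-2}n\log^2n)$ bits, and it uses at most $5n$ inner products.
\end{thm}

\begin{proof}
No edge on the tree path from $i$ to $j$ has weight above $d_{ij}$. Hence
$\hat x_i-\hat x_j$ is within $\beta\sqrt{d_{ij}}$ of $x_i-x_j$. Theorem~\ref{tms}
applies with $\lambda=\big(\frac{1+2\beta}{1-2\beta}\big)^2\le1+\eps/2$. Each stored
coordinate takes $O(\log n)$ bits, and there are $n-1$ measurements and $n-1$
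comparisons.
\end{proof}

\subsection{A faster estimator - guarded lists}

We now use a product structure to play the game exactly. The difficulty is that one
deletion can invalidate the heaviest live edge of every vertex, and we cannot afford
new products after each round. We will arrange that each piece of wasted scanning is
paid for by a different deleted vertex.

Products enter only through the following lemma, which uses the blocking argument
of~\cite{VW18}. Put $\Lambda=n\,q(\lceil\sqrt n\,\rceil)$.

\begin{lem}\label{lmatch}
Suppose that there is a product structure of cost $q$. After polynomial
preprocessing of an $n\times n$ Boolean matrix, viewed as a bipartite graph, a
maximal matching between given sets of rows and columns can be found in time
$O(\Lambda)$.
\end{lem}

\begin{proof}
Cut the matrix into $O(n)$ blocks of side $\lceil\sqrt n\,\rceil$ and preprocess
each. Treat the blocks in turn. Multiply the current block by the indicator of the
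given columns that are still unmatched. If a given unmatched row has a $1$ in the
result, scan that row of the block for a partner, match the two, and repeat.
Otherwise move to the next block. Every product either enlarges the matching or
finishes a block, so there are $O(n)$ products.
\end{proof}

Fix an integer $1\le K\le\sqrt n$ and let $L=\lceil n/K^2\rceil$. Let $A_\tau$ be
the adjacency matrix of the edges of rank at most $\tau$. Sort the edges at each
vertex $z$ by rank, and cut this list into $K$ consecutive \emph{pieces} of at most
$\lceil n/K\rceil$ edges. Let $B_i$ be the matrix whose row $z$ marks the other
endpoints of the $i$-th piece of $z$. We preprocess all $A_\tau$ and $B_i$ as in
Lemma~\ref{lmatch}.

The game is played in phases. Let $S$ be the set of vertices present at the start of
a phase. Let $m(\tau)$ be the size of the matching found in $A_\tau$ between the rows
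$S$ and the columns $S$; note that $m(0)=0$.

\algbox{4}{One phase of the guarded estimate}{\vspace{-0.5cm}
\begin{enumerate}
\item If $m(\binom n2)<L$, let $\tau=\binom n2$ and let $Z$ be the set of matched
vertices. Otherwise find, by bisection, a $\tau$ with $m(\tau-1)<L\le m(\tau)$. Let
$Z\subseteq S$ consist of the vertices matched in $A_{\tau-1}$ and the present
endpoints of the edge of rank $\tau$.
\item Set $H=\emptyset$. For $i=1,\dots,K$, find a maximal matching in $B_i$ between
$Z$ and $S\setminus H$, and add its columns to $H$. If $z$ is matched, call its
partner the \emph{guard} of the $i$-th piece of $z$.
\item Put all edges between $Z$ and $H$, and all guarded pieces, into a priority
queue. The rank of a piece is that of its first edge.
\item While the queue has an item of rank at most $\tau$, extract an item of least
rank. If it is a live edge, report it and carry out the deletion. If it is a piece
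of a vertex that is still present, \emph{open} it by inserting all its edges.
\end{enumerate}}

\begin{thm}\label{tguard}
Algorithm 4 plays the revelation game correctly, in time
$O\big((K^3\Lambda+n^2/K)\log n\big)$ per play. Used within Algorithm 1, it gives
\eqref{three} with $n-1$ comparisons.
\end{thm}

\begin{proof}
By maximality, $Z$ meets every edge of rank at most $\tau$ inside $S$. Such an edge
thus lies in a piece of some $z\in Z$. If that piece has no guard, then the other
endpoint is in $H$, again by maximality. So after step 3 every live edge of rank at
most $\tau$ is in the queue or lies in a piece that is in the queue. Step 4
preserves this property. It follows that each reported edge is the heaviest live
edge, and that no live edge of rank at most $\tau$ is left when the phase ends.

In the first case of step 1 the phase ends the game. In the second case the deleted
vertices meet all $m(\tau)\ge L$ matched pairs. A vertex is in at most two of these
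pairs, once as a row and once as a column, so the phase deletes at least $L/2$
vertices. Hence there are at most $2n/L+1=O(K^2)$ phases.

Each phase computes $O(K+\log n)$ matchings. Since $|Z|\le2L$ and $|H|\le2LK$,
step 3 inserts $O(L^2K)$ items per phase, and $O(n^2/K)$ items in total.

It remains to count the opened pieces. Suppose that a piece of $z$ is opened, and
that another piece of $z$ is opened later in the same phase. In between, the edge
from $z$ to the guard of the first piece was extracted, and after that it was not
live. Since $z$ is still present, the guard has been deleted, and this happened
during the current phase. The guards of one phase are distinct. Therefore the number
of pieces opened in a phase is at most $|Z|$ plus the number of deletions in that
phase. Over the whole play this gives $O(n)$ pieces and $O(n^2/K)$ inserted edges.
Each queue operation takes time $O(\log n)$.
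\end{proof}

\section{Tournament revelation and matrix-vector products}\label{somv}

\begin{thm}\label{tequiv}
Allow polynomial-time preprocessing.
\begin{enumerate}
\item[(a)] If the revelation game can be played in time $t(n)$, then there is a
product structure of cost $O(t(3n))$.
\item[(b)] If there is a product structure of cost $O(n^{2-\delta})$, where
$0<\delta\le1$, then the revelation game can be played in time
$O(n^{2-\delta/8}\log n)$.
\end{enumerate}
\end{thm}

\begin{proof}
(a) Given $M$, take vertices $x_k,\bar x_k$ for every column and $y_j$ for every
row. The $n$ edges $\{x_k,\bar x_k\}$ are the heaviest. Next come the edges
$\{y_j,x_k\}$ with $M_{jk}=1$, and then all other edges.

Given $v$, we act as the adversary. In the first $n$ rounds we keep $x_k$ if $v_k=1$
and keep $\bar x_k$ otherwise. Whenever an edge $\{y_j,x_k\}$ of the second group is
reported, we delete $y_j$. We stop when an edge of the third group is reported or
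the game ends. At that moment $y_j$ has been deleted if and only if $(Mv)_j=1$.

(b) Here $\Lambda=O(n^{2-\delta/2})$. Apply Theorem~\ref{tguard} with
$K=\lfloor n^{\delta/8}\rfloor$.
\end{proof}

Part (a) refutes linear time for the game under the sole assumption that product
structures of cost $O(n)$ do not exist. This is far weaker than the conjecture
of~\cite{HKNS15}.

\begin{rem}
It does not help that the weights in Algorithm 1 are $L_1$-distances. Let $f_i$ put
mass $a_{ij}=a_{ji}\le1/n$ on a point shared only with $f_j$, and its remaining mass
on a private point. Then $\|f_i-f_j\|_1=2-2a_{ij}$, so every order of the edges
occurs.
\end{rem}

Larsen and Williams~\cite{LW17} compute $b$ successive products with a $b\times b$
Boolean matrix, online and with high probability, in total randomized time
$b^3/2^{\Omega(\sqrt{\log b})}$. This gives an unconditional improvement on scanning
the list.

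\begin{cor}
A randomized algorithm plays $n^3$ successive games on one graph, correctly with
high probability, in time $n^2/2^{\Omega(\sqrt{\log n})}$ per game on average,
preprocessing included.
\end{cor}

\begin{proof}
Algorithm 4 uses $O(n^3)$ blocks of side $b=\lceil\sqrt n\,\rceil$. For each block
take the majority of $O(\log n)$ copies of the algorithm of \cite{LW17}, restarted
after every $b$ products. As long as the answers are correct, the queries do not
depend on the random bits, so a union bound applies. Preprocessing and unfinished
batches cost $O(n^{4.5}\log n)$ in total. Apart from this we may take
$\Lambda=n^2/\phi$ with $\phi=2^{\Omega(\sqrt{\log n})}$. Choose
$K=\lfloor\phi^{1/4}\rfloor$.
\end{proof}

\section{Lower bound examples}\label{slow}

A selection algorithm need not play the game. In this section we build classes on
which every accurate algorithm must nevertheless find many edges of a given
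bipartite graph.

Let $M$ be an $N\times N$ matrix of zeros and ones, viewed as a bipartite graph, and
let $I$ be the set of its $2N$ rows and columns. A \emph{charging} $\sigma$ assigns
every edge to one of its endpoints. For a row $j$ and a column $k$ we put
$\sigma_{jk}=1$ if the edge is charged to $k$, $\sigma_{jk}=-1$ if it is charged to
$j$, and $\sigma_{jk}=0$ if $M_{jk}=0$. A vertex is \emph{free} if no edge is charged
to it.

Given $\eps>0$, let $\theta=\eps/10$ and $\gamma=\theta/4$. Define a symmetric matrix
$G$ and an antisymmetric matrix $\eta$, both indexed by $I$, by the following table.
\begin{center}
\begin{tabular}{c|c|c|c|}
 & diagonal & two rows, or two columns & row $j$, column $k$\\ \hline
$G$ & $1+\theta$ & $2\eps$ & $-2\eps M_{jk}$\\
$\eta$ & $0$ & $0$ & $\eps+2\eps\sigma_{jk}$\\ \hline
\end{tabular}
\end{center}
Below, $J$ is the all-ones matrix and $\|\cdot\|$ is the spectral norm.

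\begin{lem}\label{lmain}
There is an absolute constant $c_0>0$ with the following property. Let $s\ge1$ and
$0<\eps\le c_0/s$. Suppose that every row of $M$ has at most $s^2$ ones, and that
$\|M-pJ\|\le s$ for some $p\in[0,1]$. Then there are a class $\F=\{f_i\,;\,i\in I\}$
and, for every charging $\sigma$, a distribution $h_\sigma$ such that
\begin{equation}\label{inner}
f_i\cdot T_{k\ell}=\gamma\,(G_{ik}-G_{i\ell}),\qquad
h_\sigma\cdot T_{k\ell}=\gamma\,\eta_{k\ell}\qquad(i,k,\ell\in I).
\end{equation}
Moreover, for $h=h_\sigma$ the following hold.
\begin{enumerate}
\item[(i)] If some row is free, there is a distribution $g$ with $\Delta=0$ such
that $\|f_k-g\|_1>(3+\eps)\,\dd(g,\F)$ for every column $k$.
\item[(ii)] If the column $k$ is free, there is a distribution $g$ with $\Delta=0$
such that $\|f_j-g\|_1>(3+\eps)\,\dd(g,\F)$ for every row $j$ adjacent to $k$.
\end{enumerate}
\end{lem}

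We derive the consequences first and prove the lemma afterwards. For a set $V$ of
columns, charge each edge to its row if its column is in $V$, and to its column
otherwise. Let $h_V$ be the corresponding distribution. All columns in $V$ are free,
and a row is free exactly when it has no neighbor in $V$.

\begin{cor}\label{cwit}
Run an $\eps$-accurate algorithm on $\F$ and $h_V$. If some row has no neighbor in
$V$, the output is a row. Otherwise the output is a column, and for every row $j$ the
algorithm asks for $h_V\cdot T_{jk}$ or $h_V\cdot T_{kj}$ for some neighbor $k\in V$
of $j$.
\end{cor}

\begin{proof}
The claims about the output follow from (i) and (ii), since the output does not
depend on $g$. Suppose that in the second case the algorithm asks no such question
for the row $j$. Recharge the edges between $j$ and $V$ to their columns. By
\eqref{inner} none of the answers changes, so the output is still a column. But now
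$j$ is free, which contradicts (i).
\end{proof}

\begin{cor}\label{ccnf}
Suppose that a $0$-accurate algorithm selects in time $t(n)$ after polynomial-time
preprocessing. Then any CNF formula with $N$ clauses and $N/2$ variables can be
preprocessed in polynomial time so that it can be evaluated on any assignment in time
$O(N+t(2N))$.
\end{cor}

\begin{proof}
Let $M$ be the incidence matrix of clauses and literals, and use Lemma~\ref{lmain}
with $s=N$, $p=0$ and a rational $\eps=\Theta(1/N)$. Let $V$ be the set of true
literals. By \eqref{inner} each inner product can be supplied in constant time. By
Corollary~\ref{cwit} the formula is satisfied if and only if the output is a column.
\end{proof}

The unconditional bound comes from an encoding argument in the style
of~\cite{CKL18}.

\begin{thm}\label{tlow}
There is an absolute constant $c>0$ such that the following holds whenever
$n\le r\le n^2$ and $\eps^2r\le cn/\log n$. Every $\eps$-accurate algorithm with a
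summary of $r$ bits uses at least $cn^3/r$ inner products on some input. This is true
even if preprocessing time is unlimited and accuracy is required only when
$\Delta=0$.
\end{thm}

\begin{proof}
Let $t$ be the worst-case number of inner products, and let
$m=\lceil5r/n\rceil\le6r/n$. If $m>n/2$, then $r>n^2/12$. In this case
Corollary~\ref{cwit}, applied to the identity matrix with $s=1$, $p=0$ and all
columns in $V$, gives $t\ge\lfloor n/2\rfloor$, which is enough.

Otherwise put $b=\lfloor n/(2m)\rfloor$ and $N=mb$. Then $n/4\le N\le n/2$ and
$r<Nm$. Consider the matrices $M$ that are $m\times m$ arrays of $b\times b$
permutation matrices. There are $(b!)^{m^2}\ge(b/e)^{Nm}$ of them. Let
$s=4\sqrt{m\ln 2N}$, and call $M$ \emph{good} if $\|M-J/b\|\le s$.

At least half of these matrices are good. If $m<\ln2N$, all of them are, because
$\|M-J/b\|\le2m$. Otherwise choose $M$ uniformly. Then $M-J/b$ is a sum of $m^2$
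independent matrices $X$, one for each block, of mean zero and norm at most $1$. Both
$\sum\E XX^{\top}$ and $\sum\E X^{\top}X$ have norm at most $m$. The matrix
Bernstein inequality~\cite[Theorem 1.6]{T12} gives
$$\Pr\big[\|M-J/b\|>s\big]\le2N\exp\Big(-\frac{s^2/2}{m+s/3}\Big)\le\frac12.$$

If $c$ is small enough, then $\eps\le c_0/s$, so the algorithm is
$(c_0/s)$-accurate. Apply Lemma~\ref{lmain}, with parameter $c_0/s$, to a good $M$.
Run the selection stage $m$ times, taking for $V$ each of the $m$ blocks of columns.
Every row has exactly one neighbor in each block. By Corollary~\ref{cwit}, these runs
together ask about all $Nm$ edges of $M$.

By \eqref{inner}, each question can be answered by reading at most two entries of
$M$. Record the value of each entry when it is first read, and pad the record with
zeros to length $2mt$. The record has exactly $Nm$ ones. From the summary and the
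record we can repeat all the runs and locate all the ones, so they determine $M$.
Thus
$$\frac12\Big(\frac be\Big)^{Nm}\le2^r\binom{2mt}{Nm}
\le2^r\Big(\frac{2et}N\Big)^{Nm}.$$
Since $r+1\le Nm$, we get $t\ge Nb/(4e^2)=N^2/(4e^2m)=\Omega(n^3/r)$.
\end{proof}

This completes \eqref{trade}, apart from the lemma. The domain in its proof has two
parts. The first part creates the distances. On the second part the candidates are
almost equal but occur in every possible order, which lets us steer the
test-functions.

\begin{proof}[Proof of Lemma~\ref{lmain}]
In this proof $n=2N$, and all constants in $O(\cdot)$ are absolute.

\medskip\noindent\emph{The class.}
Let $a=\sin(\pi\eps)$ and
$$\Sigma=(1-a)\,{\rm Id}+a\begin{pmatrix}J&-M\\-M^{\top}&J\end{pmatrix}.$$
Replacing $M$ by $pJ$ makes the second term positive semidefinite and changes it by
at most $as\le\pi c_0$ in norm. So, for small $c_0$, $\Sigma$ is the covariance matrix
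of a centered Gaussian vector with unit variances. Let $\nu$ be the law of its vector
of signs $x\in\{-1,1\}^I$. Then $\E x_i=0$, and the classical identity
$\E x_ix_\ell=\frac2\pi\arcsin\Sigma_{i\ell}$ gives $\E x_ix_\ell=G_{i\ell}$ for
$i\ne\ell$.

The domain consists of all sign vectors $x$ and all \emph{orderings}, that is,
bijections $\omega:I\to\{1,\dots,n\}$. Put
$$f_i(x)=\nu(x)\Big(\frac12+2\gamma x_i\Big),\qquad
f_i(\omega)=\frac1{n!}\Big(\frac12+\frac{6\gamma\theta}{n+1}
\Big(\omega(i)-\frac{n+1}2\Big)\Big).$$
These are distributions, and $f_i(\omega)\ge1/(4\,n!)$. We have
$T_{k\ell}(x)=(x_k-x_\ell)/2$ on the support of $\nu$, and
$T_{k\ell}(\omega)=\sgn(\omega(k)-\omega(\ell))$.

Let $k\ne\ell$. The sign vectors contribute $\gamma(\E x_ix_k-\E x_ix_\ell)$ to
$f_i\cdot T_{k\ell}$. The average of $|\omega(k)-\omega(\ell)|$ is $(n+1)/3$. Hence
the orderings contribute $\gamma\theta$ if $i=k$, $-\gamma\theta$ if $i=\ell$, and
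$0$ otherwise. This proves the first formula in \eqref{inner}. Similarly, the sign
vectors contribute $2\gamma(1-G_{k\ell})$ to $\|f_k-f_\ell\|_1$, and the orderings
contribute $2\gamma\theta$.

\medskip\noindent\emph{Distributions on orderings.}
Let $\PP$ be the set of matrices $(\mu\cdot T_{k\ell})_{k,\ell}$, where $\mu$ ranges
over the distributions on orderings. It is convex and contains $0$. We use two kinds
of its members.

First, let $p_\ell\in[0,1]$ for $\ell\in I$. Put each $\ell$ independently into a
lower group with probability $p_\ell$, and into an upper group otherwise. Order each
group uniformly. This shows that
\begin{equation}\label{pot}
(p_\ell-p_k)_{k,\ell}\in\PP.
\end{equation}

Second, give every row $j$ a sign $y_j$ and every column $k$ a sign $z_k$. List four
groups from top to bottom: positive rows, positive columns, negative rows, negative
columns. Apply a uniformly random cyclic shift to this list and order each group
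uniformly. A group lies above its cyclic successor with probability $3/4$, and above
the opposite group with probability $1/2$. The resulting member of $\PP$ has the
entry $y_jz_k/2$ for a row $j$ and a column $k$, and the entry $0$ for two rows or two
columns.

Now let the $z_k$ be independent and uniform. For a row $j$ with $d\ge1$ ones, let
$S_j=\sum_k\sigma_{jk}z_k$. By symmetry and H\"older's inequality, the correlation of
$\sgn S_j$ with each nonzero term of $S_j$ is
$$\frac{\E|S_j|}d\ge\frac{(\E S_j^2)^{3/2}}{d\,(\E S_j^4)^{1/2}}
\ge\frac1{\sqrt{3d}}\ge\frac1{2s}.$$
So we can choose random signs $y_j$, with conditional mean a suitable multiple of
$\sgn S_j$, such that $\E y_jz_k=\sigma_{jk}/(2s)$ for all rows $j$ and columns $k$.
Averaging gives a member of $\PP$ with row-column entries $\sigma_{jk}/(4s)$. Taking
all signs positive gives one with row-column entries $1/2$. Therefore
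\begin{equation}\label{etain}
\eta\in(2\eps+8\eps s)\,\PP.
\end{equation}

\medskip\noindent\emph{The unknown distributions.}
Fix $\sigma$ and $i\in I$. For $\ell\ne i$ let
$$w_\ell=1+\theta-G_{i\ell}-\eta_{i\ell},\qquad
\rho=\frac{\max_{\ell\ne i}w_\ell}{1-\theta}.$$
All these numbers are $1+O(\eps)$. We construct a distribution $g_i$ with
$g_i\cdot T_{k\ell}=\gamma\eta_{k\ell}$ for all $k,\ell$. It will have the form
$$g_i=f_i+\frac{\gamma\rho}2\,(\mu-\mu_0),$$
where $\mu$ and $\mu_0$ are distributions on orderings.

Let $\mu_0$ be uniform on the orderings that put $i$ in one of the top
$\lceil\theta n\rceil$ positions. Then $\mu_0(\omega)\le1/(\theta\,n!)$. Since
$\gamma=\theta/4$ and $\rho\le2$, the function $g_i$ is a distribution for any choice
of $\mu$. For $k,\ell\ne i$ we have $\mu_0\cdot T_{k\ell}=0$ and
$\mu_0\cdot T_{i\ell}=1-\theta_0$, where
$\theta_0=(\lceil\theta n\rceil-1)/(n-1)\in[0,2\theta]$. Put
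$p_\ell=2-\theta_0-2w_\ell/\rho$. The choice of $\rho$ gives $0\le p_\ell=O(\eps)$.
By the first formula in \eqref{inner}, what we need from $\mu$ is
\begin{equation}\label{need}
\mu\cdot T_{i\ell}=-1+p_\ell,\qquad
\mu\cdot T_{k\ell}=\frac2\rho\,(\eta_{k\ell}-G_{ik}+G_{i\ell})\qquad(k,\ell\ne i).
\end{equation}

Let $\mu_1$ put each $\ell\ne i$ below $i$ independently with probability $p_\ell$,
and order both sides of $i$ uniformly. Then $\mu_1\cdot T_{i\ell}=-1+2p_\ell$ and
$\mu_1\cdot T_{k\ell}=p_\ell-p_k$. Next let $q_i=0$ and
$q_\ell=4G_{i\ell}/\rho-p_\ell=O(\eps)$ for $\ell\ne i$, and consider
$$Y_{k\ell}=\frac4\rho\,\eta_{k\ell}+q_\ell-q_k.$$
By \eqref{pot}, applied to a shifted and rescaled $q$, and by \eqref{etain}, we have
$Y\in O(\eps s)\,\PP$. So $Y\in\PP$ when $c_0$ is small. Take a distribution on
orderings with matrix $Y$, move $i$ to the bottom, and call the result $\mu_2$. Then
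$\mu_2\cdot T_{i\ell}=-1$ and $\mu_2\cdot T_{k\ell}=Y_{k\ell}$ for $k,\ell\ne i$.
Hence $\mu=(\mu_1+\mu_2)/2$ satisfies \eqref{need}.

Let $h_\sigma$ be any one of the distributions $g_i$. The second formula in
\eqref{inner} holds, and every $g_i$ has $\Delta=0$.

\medskip\noindent\emph{The ratios.}
The distribution $g_i$ equals $f_i$ on the sign vectors, and
$0<\|g_i-f_i\|_1\le\gamma\rho$. For $\ell\ne i$, the triangle inequality on the
orderings gives
$$\|f_\ell-g_i\|_1\ge2\gamma(1-G_{i\ell})+\|g_i-f_i\|_1-2\gamma\theta,$$
and so
\begin{equation}\label{ratio}
\frac{\|f_\ell-g_i\|_1}{\|f_i-g_i\|_1}\ge1+\frac{2(1-G_{i\ell}-\theta)}\rho.
\end{equation}

If $i$ is a free row, then $w_\ell$ equals $1+\theta-\eps$ for columns and
$1+\theta-2\eps$ for rows. For a column $\ell$ we have $G_{i\ell}\le0$, so the right
side of \eqref{ratio} is at least
$$1+\frac{2(1-\theta)^2}{1+\theta-\eps}=3+1.4\,\eps+O(\eps^2).$$
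If $i$ is a free column, then $w_\ell$ equals $1+\theta+\eps$ for rows and
$1+\theta-2\eps$ for columns. For an adjacent row $\ell$ the right side of
\eqref{ratio} is
$$1+\frac{2(1+2\eps-\theta)(1-\theta)}{1+\theta+\eps}=3+1.4\,\eps+O(\eps^2).$$
Both exceed $3+\eps$ when $c_0$ is small. This proves (i) and (ii).
\end{proof}

Two gaps remain. Corollary~\ref{ccnf} and Theorem~\ref{tguard} place selection
between CNF evaluation and Boolean products, and Remark~\ref{rcell} leaves room for a
weaker unconditional bound.

\begin{que}
Does a $0$-accurate algorithm with polynomial preprocessing and truly subquadratic
selection time imply a truly subquadratic product structure? Can one prove, without
assumptions, that the revelation game needs $\omega(n)$ time after polynomial
preprocessing?
\end{que}

\end{document}
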